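\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Alg}{Algorithm}
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kl}{K_{\mathrm{loc}}}
\newcommand{\Ka}{K_{\mathrm{ad}}}
\newcommand{\bn}{\overline{n}}
\newcommand{\bw}{\overline{w}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Stability without the memory step]{The Propagation-Separation Approach:\\ Stability without the memory step under model misspecification}
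\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Propagation-Separation Approach of \citet{PS06} in its simplified form, which has no memory step. For piecewise bounded parameter functions, \citet{B13} bounded the estimation error under a propagation condition. There, the adaptation bandwidth and the required jumps grow with the product of the variability and the local sample size. We remove the condition and this dependence. For smooth kernels and an adaptation bandwidth of order $\log n$, the mean error is bounded, up to logarithmic factors, by the variability plus the variance of an oracle estimator, whatever the variability is. A second bound holds for arbitrary parameter functions. With rapidly growing location bandwidths, it yields the minimax rate for piecewise H\"older functions in dimension $d\ge2$ up to a factor $n^{o(1)}$, without a stopping rule. An example shows that the pointwise error cannot be controlled in this regime and that the iteration need not converge.
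\end{abstract}

\maketitle

\section{Introduction}

A kernel smoother averages over neighborhoods that are fixed by the design, and so it blurs edges. The Propagation-Separation Approach \citep{PS06}, which extends Adaptive Weights Smoothing \citep{PS00}, lets the neighborhoods grow step by step and discards points whose current estimates differ significantly. An adaptation bandwidth $\lambda$ sets the level of significance. The method is designed for piecewise constant functions. For other functions it eventually discards points within the regions as well. From then on, the weights depend on the noise in a complicated way.

\citet{PS06} obtained stability of the estimates in this late phase from an additional memory step, and part of their analysis treats the weights as independent of the observations. In applications the memory step is usually omitted. \citet{BM13} analyzed the resulting simplified algorithm for piecewise constant functions with sharp discontinuities. They assume a propagation condition, which is a hypothesis on the distribution of the adaptive estimates.

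The result closest to ours is \citet[Thm.~3.9]{B13}. It allows a Kullback-Leibler variability $\varphi_0^2$ within each region. Let $\bn_i$ be the effective sample size at the point $i$ and $\varphi^2=\varphi_0^2\max_i\bn_i$. The theorem bounds the error at $i$ by a multiple of $(\varphi^2+\log n)/\bn_i$, conditionally on a separation event that requires jumps larger than $\varphi$. It assumes an inhomogeneous propagation condition, which is supported by a heuristic argument for $\lambda\ge\varphi^2$ \citep[Claim~4.6]{B13}. The late phase $\varphi^2\gg\lambda$ is thus left open, as are stability for general functions and convergence \citep[\S6]{B13}.

This article treats the late phase. We assume neither a propagation condition nor independence of weights and observations. In return, we take a Euclidean design and smooth kernels. Theorem~\ref{thm:main} bounds the mean error for every $\varphi_0$, with $\lambda$ of order $\log n$ and jumps of order $\sqrt{\log n}$. It also gives the pointwise bound as long as $\varphi^2$ is at most a constant multiple of $\lambda$. Proposition~\ref{prop:example} shows that the pointwise bound fails for a larger multiple. Theorem~\ref{thm:general} drops the structural assumption altogether and leads to nearly minimax rates.

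The proofs use several known ideas. The induction that identifies the weights in the early phase goes back to \citet{PS00}. \citet{SWA12} analyzed a single reweighting step by comparing it with oracle weights. In the late phase no such comparison is available. Instead, we describe the whole run by a short code and take a union bound over codes. This is the description length principle of \citet[\S2.3]{D15}, which \citet{ZH19} applied to dynamical systems. The code rests on polynomial approximation as in \citet{KT61}, and our bias bound uses a variant of the first condition in Stone's consistency theorem \citep{S77}. The new step is an inequality that bounds the length of the code in terms of itself: a short code keeps the noise small, and small noise keeps the code short.

Section~\ref{sec:model} introduces the model and the algorithm. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:example} gives the example that limits them. Section~\ref{sec:discussion} returns to the questions of convergence and memory. Auxiliary results are collected in Appendix~\ref{app:aux} and the proofs in Appendix~\ref{app:proofs}.

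\section{Model and algorithm}\label{sec:model}

We work in the local exponential family model.

\begin{Not}[Setting]
Let $\Theta$ be an open interval. Let $\{\mathbb P_\theta\}_{\theta\in\Theta}$ have densities $p(y)\exp[T(y)\eta(\theta)-B(\theta)]$, parametrized so that $\mathbb E_\theta T=\theta$. Then $B'=\theta\eta'$, the Fisher information is $I=\eta'>0$, and $\operatorname{Var}_\theta T=1/I(\theta)$. The Kullback-Leibler divergence is
\begin{equation}\label{eq:KL}
\KL(x,y)=x[\eta(x)-\eta(y)]-[B(x)-B(y)]=\int_y^x(x-u)I(u)\,du .
\end{equation}
At distinct deterministic points $X_1,\dots,X_n\in\R^d$ we observe independent variables $Y_i\sim\mathbb P_{\theta_i}$, where $\theta_i=\theta(X_i)$. We write $T_i:=T(Y_i)$ and $\xi_i:=T_i-\theta_i$. The Euclidean norm is denoted by $|\cdot|$.
\end{Not}

\begin{Ass}[Parameter set]\label{A1}
There are $\varkappa\ge1$, $R\in[1,\infty]$, and a closed interval $\Theta_\varkappa$ of length at most $R$ that contains all $\theta_i$, with the following property. The function $I$ extends holomorphically to $\{\zeta\in\mathbb C:\dist(\zeta,\Theta_\varkappa)<R/\varkappa\}$, and $|I|\le\varkappa$ on this set. The real points of this set belong to $\Theta$ and satisfy $I\ge1/\varkappa$.
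\end{Ass}

By Equation~\eqref{eq:KL}, this implies
\begin{equation}\label{eq:quad}
(x-y)^2/(2\varkappa)\le\KL(x,y)\le\varkappa(x-y)^2/2,\qquad x,y\in\Theta_\varkappa .
\end{equation}

\begin{Ex}
For Gaussian observations with unit variance we take $\Theta_\varkappa=\R$, $\varkappa=1$, and $R=\infty$. In every family $\eta$ is real analytic, so each compact subinterval of $\Theta$ satisfies Assumption~\ref{A1} for some $\varkappa$. This covers the Bernoulli, Poisson, and exponential models. For Poisson means in $[\mu,2\mu]$ with $\mu\ge1$, the statistic $T(y)=y/\sqrt\mu$ allows $R=\sqrt\mu$ and $\varkappa=3$, uniformly in $\mu$.
\end{Ex}

\begin{Ass}[Kernels]\label{A2}
The kernels $\Kl,\Ka:[0,\infty)\to[0,1]$ are non-increasing, equal to $1$ at zero, and positive exactly on $[0,1)$. There is $\rho\in(0,1)$ with $\Ka(\rho)=1$ and $\Kl(\rho)\ge1/2$. The functions $\Kl(|\cdot|)$ on $\R^d$ and $\Ka$ on $[0,\infty)$ are smooth. For some $C_K$ and $\sigma>1$, their derivatives of each order $m$ are bounded by $C_K^{m+1}(m!)^\sigma$.
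\end{Ass}

The usual smooth cut-off functions are of this type. With $\psi(u)=e^{-1/u}\mathbf 1_{\{u>0\}}$, one may take $\Kl(u)=e\,\psi(1-u^2)$ and $\Ka(u)=\psi(1-u)/[\psi(1-u)+\psi(u-1/2)]$.

Assumptions~\ref{A1} and~\ref{A2} hold throughout. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $\varkappa$, and the kernels.

\begin{Alg}[Simplified Propagation-Separation Algorithm]\label{alg}
Let $\Pi$ be the projection onto $\Theta_\varkappa$.
\begin{enumerate}
\item Input: the adaptation bandwidth $\lambda$ and location bandwidths $h^{(0)}<\dots<h^{(k^*)}$ with $0<h^{(0)}\le\min_{i\ne j}|X_i-X_j|$. Put $\bw_{ij}^{(k)}:=\Kl(|X_i-X_j|/h^{(k)})$.
\item Initialization: $\tilde w_{ij}^{(0)}:=\bw_{ij}^{(0)}$, $\tilde N_i^{(0)}:=1$, and $\tilde\theta_i^{(0)}:=\Pi T_i$.
\item Iteration: for $k=1,\dots,k^*$ and all $i,j$, compute
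\begin{align*}
s_{ij}^{(k)}&:=\tilde N_i^{(k-1)}\KL\big(\tilde\theta_i^{(k-1)},\tilde\theta_j^{(k-1)}\big),&
\tilde w_{ij}^{(k)}&:=\bw_{ij}^{(k)}\Ka\big(s_{ij}^{(k)}/\lambda\big),\\
\tilde N_i^{(k)}&:=\sum_j\tilde w_{ij}^{(k)},&
\tilde\theta_i^{(k)}&:=\Pi\Big(\sum_j\tilde w_{ij}^{(k)}T_j\big/\tilde N_i^{(k)}\Big).
\end{align*}
\end{enumerate}
\end{Alg}

The projection was recommended by \citet[Rem.~3.2]{BM13}. It is the identity in the Gaussian model. In the other models it is inactive if all $T_j$ lie in $\Theta_\varkappa$. Our high-probability bounds therefore hold without it if one adds the probability that some $T_j$ lies outside, a term that is also paid in \citet[Thm.~3.9]{B13}.

We always have $\tilde w_{ii}^{(k)}=1$ and hence $\tilde N_i^{(k)}\ge1$. The error splits into a bias and a stochastic part,
\begin{equation}\label{eq:split}
|\tilde\theta_i^{(k)}-\theta_i|\le\Big|\sum_j\frac{\tilde w_{ij}^{(k)}}{\tilde N_i^{(k)}}(\theta_j-\theta_i)\Big|+|\tilde\xi_i^{(k)}|,
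\qquad \tilde\xi_i^{(k)}:=\sum_j\frac{\tilde w_{ij}^{(k)}}{\tilde N_i^{(k)}}\,\xi_j .
\end{equation}

\section{Theoretical properties beyond propagation}\label{sec:theory}

We fix $z\ge\max\{2,\log n\}$, which controls the exceptional probability, and we suppose $\lambda\ge z$. The number of steps $k^*$ is arbitrary, so a statement about the last step applies to any step.

\subsection{Sharp partitions}

First we describe the discontinuities that the algorithm detects from the start.

\begin{Def}\label{def:sharp}
Let $\mathcal V$ be a partition of $\{1,\dots,n\}$ into regions. For $V\in\mathcal V$, let $J_V$ be the smallest interval containing $\{\theta_j:j\in V\}$. We call $\mathcal V$ \emph{sharp} if
\[
\KL(x,y)>\varkappa^2\big(\sqrt\lambda+2\sqrt z\big)^2\qquad\text{for all }x\in J_V,\ y\in J_{V'},\ V\neq V'.
\]
\end{Def}

This is the jump size that the separation event of \citet{B13} demands in the initial step. The partition with a single region is always sharp.

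\begin{Not}
Let $V_i$ be the region containing $i$. We define the neighborhood, the effective sample size, and the local oscillation by
\begin{gather*}
U_i^{(k)}:=\{j\in V_i:\bw_{ij}^{(k)}>0\},\qquad \bn_i^{(k)}:=\sum_{j\in V_i}\bw_{ij}^{(k)},\\
\omega_i^{(k)}:=\max\big\{|\theta_j-\theta_l|:\ j,l\in V_i,\ |X_j-X_i|\le2h^{(k)},\ |X_l-X_i|\le2h^{(k)}\big\}.
\end{gather*}
With $|J_V|$ the length of $J_V$, we set
\[
L:=z+k^*+\log\big(1+\max_V|J_V|\big),\qquad \epsilon:=(2k^*+4)\,n\,e^{-z}.
\]
\end{Not}

Typically $L$ is of order $\log n$. Since $L\ge2$, a power $L^C$ absorbs constant factors.

\subsection{Piecewise bounded parameter functions of arbitrary variability}

The next assumption bounds the variability within the regions, which need not be convex. It also asks that effective sample sizes be comparable within each region.

\begin{Ass}\label{A3}
There are a sharp partition $\mathcal V$ and constants $\varphi_0\ge0$ and $\beta\ge1$ such that $\KL(\theta_i,\theta_j)\le\varphi_0^2$ and $\bn_i^{(k)}\le\beta\,\bn_j^{(k)}$ for all $k\le k^*$ whenever $i$ and $j$ lie in the same region.
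\end{Ass}

For example, if the regions are boxes in a regular lattice, then $\beta$ depends only on $d$ and $\rho$.

\begin{Thm}[Propagation and stability under piecewise boundedness]\label{thm:main}
Suppose Assumption~\ref{A3}, and let $\lambda\ge16\varkappa^2\beta z/\rho$. With probability at least $1-\epsilon$, the following statements hold.
\begin{enumerate}
\item For every value of $\varphi_0$,
\[
\bigg[\frac1n\sum_{i=1}^n\KL\big(\tilde\theta_i^{(k^*)},\theta_i\big)\bigg]^{1/2}
\le\varkappa\varphi_0+\sqrt\beta\,L^C\bigg[\frac{\varphi_0^2}{\lambda}+\frac1n\sum_{i=1}^n\frac1{\bn_i^{(k^*)}}\bigg]^{1/2}.
\]
\item For every $k\le k^*$ with $\varphi_0^2\max_j\bn_j^{(k)}\le\rho\lambda/(4\varkappa^2)$ and every $i$,
\[
\KL^{1/2}\big(\tilde\theta_i^{(k)},\theta_i\big)\le\varkappa\Big(\varphi_0+\sqrt{z/\bn_i^{(k)}}\Big).
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
Part~(2) is an unconditional form of the bound in \citet[Thm.~3.9]{B13}. Its proof is elementary. The main assertion is part~(1), where $\lambda$ is not tied to $\varphi_0$. For instance, let $\varphi_0=n^{-1/4}$, and let the effective sample sizes grow to order $n$. The earlier theorem then needs jumps of order $n^{1/4}$, and the recommended $\lambda$ is of order $\sqrt n$. Part~(1) gives the same mean error up to logarithmic factors with $\lambda\asymp\log n$ and jumps of order $\sqrt{\log n}$. If $\lambda$ is a sufficiently large power of $L$ and $\beta$ is bounded, the coefficient of $\varphi_0$ is $\varkappa+o(1)$.
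\end{Rem}

\subsection{Parameter functions without a structural assumption}

For a general function, propagation ends at different steps in different places. We record this by deterministic sets. They serve the analysis only and are unknown to the algorithm.

\begin{Def}\label{def:adm}
A sequence $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_{k^*}\subseteq\{1,\dots,n\}$ is \emph{admissible} if, for all $k\ge1$, $i\notin S_k$, and $j\in U_i^{(k)}$, we have $j\notin S_{k-1}$ and
\begin{equation}\label{eq:adm}
\varkappa\,\bn_i^{(k-1)}\big(\omega_i^{(k)}\big)^2+8\varkappa^2z\,\bn_i^{(k-1)}\big/\bn_j^{(k-1)}\le\rho\lambda .
\end{equation}
\end{Def}

Admissible sequences always exist, since $S_1$ may contain all points. Smaller sets usually give better bounds.

\begin{Not}\label{not:D}
For $k<k^*$, let $E_k:=\bigcup_{i\in S_{k+1}}U_i^{(k+1)}$, and let $E_{k^*}:=\{1,\dots,n\}$. The \emph{cubes} of step $k$ are the half-open cubes of the standard grid with side $\rho h^{(k)}/\sqrt d$. A \emph{tile} of step $k$ is a non-empty set consisting of all $i\in E_k$ that lie in one given region and have $X_i$ in one given cube. With $A$ running through these tiles, we set
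\begin{gather*}
D_k:=\sum_A\max_{i\in A}\Big(1+\omega_i^{(k)}\sqrt{\bn_i^{(k)}/\lambda}\Big),\qquad D:=\sum_{k=0}^{k^*}D_k,\\
\Delta:=\sum_{k=0}^{k^*}\ \sum_{i\in E_k\setminus S_k}\Big(\sum_{j\in V_i}\frac{\bw_{ij}^{(k)}}{\bn_i^{(k)}}\,\theta_j-\theta_i\Big)^2 .
\end{gather*}
\end{Not}

Both quantities are deterministic. The first acts as an effective number of parameters. The second is the squared bias of the non-adaptive estimator at the places and steps where propagation ends.

\begin{Thm}[Stability for arbitrary parameter functions]\label{thm:general}
Fix a sharp partition and an admissible sequence. With probability at least $1-\epsilon$, the following statements hold.
\begin{enumerate}
\item For all $k\le k^*$ and $i\notin S_k$, we have $\tilde w_{ij}^{(k)}=\bw_{ij}^{(k)}\mathbf 1_{V_i}(j)$ for all $j$, and $|\tilde\theta_i^{(k)}-\theta_i|\le\omega_i^{(k)}+(2\varkappa z/\bn_i^{(k)})^{1/2}$. All weights between distinct regions vanish in all steps.
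\item The stochastic part and the adaptive sample sizes satisfy
\[
\sum_{i=1}^n\big(\tilde\xi_i^{(k^*)}\big)^2+\sum_{i=1}^n\frac1{\tilde N_i^{(k^*)}}\le L^CD .
\]
\item The total error satisfies
\[
\sum_{i=1}^n\big(\tilde\theta_i^{(k^*)}-\theta_i\big)^2\le C^{k^*}L^C(\lambda D+\Delta).
\]
\end{enumerate}
\end{Thm}

The factor $C^{k^*}$ comes from the bias alone. It is of order $n^{o(1)}$ if the bandwidths grow quickly. We illustrate this for functions with edges of arbitrary height.

\begin{Not}
Let $\alpha\in(0,1]$, $s\in\{0,\dots,d-1\}$, and $M_0\ge1$. The class $\mathcal C(\alpha,s,M_0)$ consists of the functions $\theta:[0,1]^d\to\Theta_\varkappa$ with $\sup\theta-\inf\theta\le M_0$ that admit an edge set $\Gamma$ with two properties. For each $h\in(0,1]$, it can be covered by at most $M_0h^{-s}$ balls of radius $h$. Moreover, $|\theta(x)-\theta(y)|\le M_0|x-y|^\alpha$ whenever the segment $[x,y]$ avoids $\Gamma$. We set
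\[
\mu:=\min\Big\{\frac{2\alpha}{2\alpha+d},\ 1-\frac sd,\ \frac12\Big\}.
\]
\end{Not}

\begin{Cor}[Adaptation without a stopping rule]\label{cor:rate}
Let the design be the lattice $\{1/m,2/m,\dots,1\}^d$ with $n=m^d\ge2$. Let $h^{(k)}=a^k/m$ with $a\ge2$, and let $k^*$ be the first step with $h^{(k^*)}\ge1$. Take $\lambda=c_1\log n$, where $c_1$ exceeds a constant depending only on $d$, $\varkappa$, and the kernels. Then
\[
\sup_{\theta\in\mathcal C(\alpha,s,M_0)}\mathbb E\,\frac1n\sum_{i=1}^n\big(\tilde\theta_i^{(k^*)}-\theta_i\big)^2\le C'\,a^d\,n^{C/\log a}\,(\log n)^C\,n^{-\mu},
\]
where $C'$ depends also on $M_0$ and $c_1$. For $a=\max\{2,e^{\sqrt{\log n}}\}$, the bound is $n^{-\mu}e^{O(\sqrt{\log n})}$.
\end{Cor}

\begin{Rem}
The input parameters do not depend on $\alpha$, $s$, $M_0$, or $\Gamma$. If $d\ge2$ or $\alpha\le1/2$, the entry $1/2$ in $\mu$ is redundant. The exponent $\mu$ is then optimal in the Gaussian model, for $M_0$ large in terms of $d$. Indeed, the class contains a H\"older ball, with the classical lower bound $n^{-2\alpha/(2\alpha+d)}$ \citep{S82}. It also contains all $[0,1]$-valued functions supported on a fixed $s$-dimensional face of the cube with $n^{s/d}$ design points, which forces a risk of order $n^{s/d-1}$.
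\end{Rem}

\section{An example of persistent oscillation}\label{sec:example}

Here we show that the passage from the pointwise to the mean error cannot be avoided. Consider Gaussian observations with unit variance and $d=1$. Let $H_+\subset[3,4]$ consist of $m$ points, and let $H_-:=-H_+$. We add $M\ge1$ \emph{middle points} in $[-2,2]$, so that $n=2m+M$. The parameter function equals $\pm\gamma$ on the blocks $H_\pm$ and zero at the middle points. We take $h^{(1)}=5$, any increasing continuation of the bandwidths, and $z=4\log n$.

\begin{Prop}\label{prop:example}
Let $C_0$ be a sufficiently large constant, $\lambda\ge C_0z$, and $C_0M\sqrt{\lambda/n}\le\gamma\le1$. The middle points can be placed, one of them at the origin, so that the following holds with probability at least $1-2n^{-2}$.
\begin{enumerate}
\item Every middle point $i$ satisfies $\tilde N_i^{(2)}=1$ and $\tilde\theta_i^{(2)}=Y_i$.
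\item If $M=1$, the middle point $i$ satisfies $\tilde N_i^{(k)}=1$ and $\tilde\theta_i^{(k)}=Y_i$ for all even $k$. For all odd $k$, it satisfies $\tilde N_i^{(k)}\ge cn$ and $|\tilde\theta_i^{(k)}|\le C\sqrt{z/n}$.
\end{enumerate}
\end{Prop}

First, take $M=1$, $\lambda=C_0z$, and $\gamma=C_0\sqrt{\lambda/n}$. Assumption~\ref{A3} holds with a single region, bounded $\beta$, and $\varphi_0^2\max_j\bn_j^{(k)}\le2C_0^2\lambda$. For $k\geq1$, the bound in Theorem~\ref{thm:main}~(2) would be of order $\sqrt{\log n/n}$. The actual error at the origin is the standard normal variable $Y_i$ in every even step. Hence the restriction on $\varphi_0$ in that statement is sharp up to a constant factor.

Next, take $\gamma=1$, $M=\lfloor\sqrt{n/\lambda}/C_0\rfloor$, $k^*=2$, and $h^{(2)}=6$. The sets $S_1=\emptyset$ and $S_2=\{1,\dots,n\}$ are admissible. The number of tiles is bounded, and $D\le C\sqrt{n/\lambda}$. The left-hand side of Theorem~\ref{thm:general}~(2) is at least $M$. Thus that bound is attained up to the factor $L^C$, and the square root term in $D$ cannot be dropped.

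\section{Discussion}\label{sec:discussion}

\subsection{Is the iteration convergent?}

In general it is not. In Proposition~\ref{prop:example}~(2), the estimate at the origin oscillates forever with probability tending to one. This answers the question of \citet[\S6.1]{B13} for Algorithm~\ref{alg}. A point with a large sample size applies a strict test and becomes isolated. Its sample size then drops to one, and in the next step it accepts all other points. Theorem~\ref{thm:main} shows that such effects are too rare to spoil the mean error.

\subsection{What does the memory step add?}

The memory step gives pointwise stability \citep[Thm.~5.7]{PS06}. By Section~\ref{sec:example}, this property is indeed lost without it. For the mean error, the memory step is not needed under piecewise boundedness. In the setting of Corollary~\ref{cor:rate} with $d\geq2$ and $a=e^{\sqrt{\log n}}$, neither a memory step nor a stopping rule can improve the Gaussian worst-case risk by more than a factor $n^{o(1)}$.

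\subsection{Open problems}

Our kernels must be smooth, which excludes the piecewise polynomial kernels used in software. The powers of $L$ are large, and we have not optimized them. Finally, we do not know whether the factor $C^{k^*}$ in Theorem~\ref{thm:general}~(3) is necessary. For slowly growing bandwidths it makes that bound uninformative. Theorem~\ref{thm:main} and Theorem~\ref{thm:general}~(2) do not contain this factor.

\appendix

\section{Auxiliary results}\label{app:aux}

The first lemma is a variant of the exponential bound in \citet[Thm.~2.1]{PS06}.

\begin{Lem}\label{lem:chernoff}
Let $w_j\in[0,1]$ be deterministic with $N:=\sum_jw_j>0$. Let $J$ be the smallest interval containing all $\theta_j$ with $w_j>0$. Then
\[
\mathbb P\Big(\dist\Big(\Pi\Big(\sum_jw_jT_j/N\Big),J\Big)>\sqrt{2\varkappa z/N}\Big)\le2e^{-z}.
\]
\end{Lem}

\begin{proof}
Let $b:=\max J$ and $y:=b+\sqrt{2\varkappa z/N}$. If $y\notin\Theta_\varkappa$, the projected mean cannot exceed $y$. Otherwise put $u:=\eta(y)-\eta(b)>0$. The family has monotone likelihood ratios in $T$. Together with Jensen's inequality, this gives
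\[
\mathbb E\,e^{uw_jT_j}\le\mathbb E_b\,e^{uw_jT}\le\big(\mathbb E_b\,e^{uT}\big)^{w_j}=e^{w_j[B(y)-B(b)]}.
\]
Markov's inequality yields $\mathbb P(\sum_jw_jT_j>Ny)\le e^{-N\KL(y,b)}\le e^{-z}$. The lower tail is treated in the same way.
\end{proof}

\begin{Lem}\label{lem:trunc}
We have $\mathbb E\exp(|\xi_j|/(2\varkappa^2))\le3$. There is $\tau=Cz\geq1$ such that $\mathbb P(|\xi_j|>\tau)\le e^{-z}$ and, for all deterministic $v\in\R^n$ and $u>0$,
\[
\mathbb P\Big(\sum_jv_j\xi_j\mathbf 1_{\{|\xi_j|\le\tau\}}>|v|\big(1+\tau\sqrt{2u}\big)\Big)\le e^{-u}.
\]
\end{Lem}

\begin{proof}
For $|r|<\varkappa^{-2}$, we have $\eta(\theta_j)+r=\eta(y)$ for some $y$ with $|y-\theta_j|<1/\varkappa$. The second derivative of $\log\mathbb Ee^{r\xi_j}$ equals $1/I(y)\le\varkappa$. Hence $\mathbb Ee^{r\xi_j}\le e^{\varkappa r^2/2}$, which gives the first assertion. For $\tau=Cz$ with $C$ large, both $\mathbb P(|\xi_j|>\tau)$ and $\mathbb E|\xi_j|\mathbf 1_{\{|\xi_j|>\tau\}}$ are at most $e^{-z}\le1/n$. The truncated sum therefore has mean at most $|v|$, and Hoeffding's inequality applies.
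\end{proof}

Next we need a standard entropy bound.

\begin{Lem}\label{lem:entropy}
Let $q\le d+2$ and $C_1\ge1$. Consider the smooth functions on $[0,1]^q$ whose partial derivatives of each order $l\ge0$ are bounded by $\Lambda C_1^l(l!)^\sigma$. For every integer $m\ge2$, they can be divided into at most $\exp(m^C)$ classes such that two functions in one class differ by at most $3\Lambda e^{-m}$. Here $C$ depends also on $C_1$.
\end{Lem}

\begin{proof}
Cut $[0,1]^q$ into at most $(Cm^{\sigma-1})^q$ cubes of side $\delta\le(eqC_1m^{\sigma-1})^{-1}$. On each cube, the Taylor polynomial of degree $m-1$ at a corner has error at most $\Lambda(C_1q\delta)^m(m!)^{\sigma-1}\le\Lambda e^{-m}$. After rescaling the cube to unit size, the polynomial has at most $m^q$ coefficients, each bounded by $\Lambda$. Round them down to multiples of $\Lambda e^{-m}m^{-q}$, and classify the functions by the rounded coefficients.
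\end{proof}

Every point of $\R^d$ is within distance $h^{(k)}$ of at most $\nu:=(2+2\sqrt d/\rho)^d$ cubes of step $k$. This bounds the averaging operator for every realization of the data.

\begin{Lem}\label{lem:operator}
For $k\ge1$, the matrix $W:=(\tilde w_{ij}^{(k)}/\tilde N_i^{(k)})_{i,j}$ satisfies $|Wf|^2\le32\nu|f|^2$ for all $f\in\R^n$.
\end{Lem}

\begin{proof}
We may assume $f\ge0$. Write $x_j:=\tilde\theta_j^{(k-1)}$ and $\kappa_i(y):=\Ka(\tilde N_i^{(k-1)}\KL(x_i,y)/\lambda)$. The non-empty superlevel sets of $\kappa_i$ are intervals containing $x_i$. Let $A$ be the set of design points in a cube, and let $A^*$ be the set of those within distance $h^{(k)}$ of the cube. For $i\in A$, the inequality $\Kl(\rho)\ge1/2$ gives
\[
(Wf)_i\le2\sum_{j\in A^*}\kappa_i(x_j)f_j\Big/\sum_{j\in A}\kappa_i(x_j).
\]
Suppose $(Wf)_i>u>0$. Writing $\kappa_i$ as an integral over its superlevel sets, we find an interval $J_i\ni x_i$ with
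\[
\#\{j\in A:x_j\in J_i\}<\frac2u\sum_{j\in A^*,\,x_j\in J_i}f_j .
\]
A minimal subfamily of these intervals with the same union covers no point more than twice. So $\#\{i\in A:(Wf)_i>u\}\le(4/u)\sum_{j\in A^*}f_j$. Summing over the cubes yields $\#\{i:(Wf)_i>u\}\le(4\nu/u)\sum_jf_j$.

The rows of $W$ sum to one. Applying the last bound to $f\mathbf 1_{\{f>u/2\}}$ at the level $u/2$, we get
\[
|Wf|^2=\int_0^\infty2u\,\#\{i:(Wf)_i>u\}\,du\le16\nu\int_0^\infty\sum_jf_j\mathbf 1_{\{f_j>u/2\}}\,du=32\nu|f|^2.\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

We abbreviate $x_i^{(k)}:=\tilde\theta_i^{(k)}$, $N_i^{(k)}:=\tilde N_i^{(k)}$, and $w_{ij}^{(k)}:=\tilde w_{ij}^{(k)}$. The first four subsections prove Theorem~\ref{thm:general}.

\subsection{Separation and propagation}

Let $J_i^{(k)}$ be the smallest interval containing $\{\theta_j:j\in U_i^{(k)}\}$. Let $\Xi$ be the set of vectors $t\in\R^n$ that satisfy, for all $i$ and $k\le k^*$,
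\begin{equation}\label{eq:good}
|t_i-\theta_i|\le\tau,\qquad
\dist\Big(\Pi\Big(\sum_{j\in V_i}\bw_{ij}^{(k)}t_j\big/\bn_i^{(k)}\Big),J_i^{(k)}\Big)\le\sqrt{2\varkappa z/\bn_i^{(k)}}.
\end{equation}
By Lemmas~\ref{lem:chernoff} and~\ref{lem:trunc}, the vector $(T_j)_j$ lies outside $\Xi$ with probability at most $(2k^*+3)ne^{-z}$. We regard the algorithm as a deterministic function of $t\in\Xi$, and we write $\xi_j=t_j-\theta_j$.

\begin{Lem}\label{lem:prop}
For $t\in\Xi$, all weights between distinct regions vanish. If $i\notin S_k$, then $w_{ij}^{(k)}=\bw_{ij}^{(k)}\mathbf 1_{V_i}(j)$ for all $j$.
\end{Lem}

\begin{proof}
Both assertions hold for $k=0$. Assume them for step $k-1$.

The estimate $x_i^{(k-1)}$ lies between the smallest and the largest $\Pi t_j$ with $j\in V_i$. By Equation~\eqref{eq:good} for step zero, it is within $\sqrt{2\varkappa z}$ of $J_{V_i}$. By sharpness and Equation~\eqref{eq:quad}, the intervals $J_V$ are more than $\sqrt{2\varkappa}(\sqrt\lambda+2\sqrt z)$ apart. Estimates in distinct regions thus differ by more than $\sqrt{2\varkappa\lambda}$. Since $N_i^{(k-1)}\geq1$, this gives $s_{ij}^{(k)}>\lambda$ and $w_{ij}^{(k)}=0$.

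Now let $i\notin S_k$ and $j\in U_i^{(k)}$. Then $i,j\notin S_{k-1}$, so Equation~\eqref{eq:good} applies to both estimates, and $N_i^{(k-1)}=\bn_i^{(k-1)}$. The neighborhoods $U_i^{(k-1)}$ and $U_j^{(k-1)}$ lie within distance $2h^{(k)}$ of $X_i$. Hence
\[
|x_i^{(k-1)}-x_j^{(k-1)}|\le\omega_i^{(k)}+2\big(2\varkappa z\big/\min\{\bn_i^{(k-1)},\bn_j^{(k-1)}\}\big)^{1/2}.
\]
By Equation~\eqref{eq:quad},
\[
s_{ij}^{(k)}\le\varkappa\,\bn_i^{(k-1)}\big(\omega_i^{(k)}\big)^2+8\varkappa^2z\max\big\{1,\bn_i^{(k-1)}/\bn_j^{(k-1)}\big\}.
\]
This is at most $\rho\lambda$ by Equation~\eqref{eq:adm}, applied to $j$ and to $i$ itself. So the adaptation kernel equals one.
\end{proof}

Together with Equation~\eqref{eq:good}, the lemma proves Theorem~\ref{thm:general}~(1). It also shows that, on $\Xi$, the algorithm runs separately on each region. The quantities $D$ and $\Delta$ are sums over the regions. It therefore suffices to prove parts~(2) and~(3) for a single region, outside an additional event of probability $e^{-z}$. There are at most $n$ regions, so the total exceptional probability is at most $\epsilon$. Until the end of \S\ref{sec:end}, we assume that there is one region, keeping the values of $z$ and $L$.

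\subsection{Counting cells}

Note that $S_k\subseteq E_k$, and that $U_i^{(k)}\subseteq E_{k-1}$ for $i\in S_k$. In particular, $S_k\subseteq E_{k-1}$. Put
\[
r_\ell:=2^{-\ell}\sqrt{\rho\lambda/(2\varkappa)},\qquad \ell=0,1,\dots
\]
In step $k$, we give each $i\in E_k$ a \emph{label}. It consists of $k$ and the cube containing $X_i$. If $i\in S_k$, it contains in addition the integers $\ell$ and $p$ defined by
\[
4^\ell\le N_i^{(k-1)}<4^{\ell+1},\qquad pr_\ell\le x_i^{(k-1)}<(p+1)r_\ell .
\]
A \emph{cell} is the set of all points with one given label. Let $Q_k$ be the number of non-empty cells in step $k$, and let $Q:=\sum_kQ_k$. With $G$ running through these cells, we set
\[
Z_k:=\sum_G\max_{i\in G}N_i^{(k)}\big(\tilde\xi_i^{(k)}\big)^2,\qquad Z:=\max_kZ_k .
\]

\begin{Lem}\label{lem:cells}
For $t\in\Xi$ and all $k$,
\begin{equation}\label{eq:cells}
\sum_{i\in E_k}\frac1{N_i^{(k)}}\le2Q_k,\qquad\sum_{i\in E_k}\big(\tilde\xi_i^{(k)}\big)^2\le2Z_k .
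\end{equation}
Moreover, $Q\le L^C\big(D+\sqrt{DZ}\big)$.
\end{Lem}

\begin{proof}
Two points $i,j$ of a cell $G$ satisfy $\bw_{ij}^{(k)}\ge1/2$ and $w_{ij}^{(k)}=\bw_{ij}^{(k)}$. Outside $S_k$, the equality follows from Lemma~\ref{lem:prop}. In $S_k$, it follows from $s_{ij}^{(k)}\le4^{\ell+1}\varkappa r_\ell^2/2=\rho\lambda$. Hence $N_i^{(k)}\ge\#G/2$ and $\sum_{i\in G}1/N_i^{(k)}\le2$. This proves Equation~\eqref{eq:cells}.

Clearly $Q_0\le D_0$. In step $k+1$, there are at most $D_{k+1}$ cells outside $S_{k+1}$. The points of $S_{k+1}$ belong to $E_k$, so we may group them by the tiles of step $k$.

Fix such a tile $A$. Let $i_A$ maximize $\bn_i^{(k)}$ on $A$, and put
\[
m_A:=\bn_{i_A}^{(k)},\qquad\omega_A:=\omega_{i_A}^{(k)},\qquad Z_A:=\max_{i\in A}N_i^{(k)}\big(\tilde\xi_i^{(k)}\big)^2 .
\]
All neighborhoods $U_i^{(k)}$ with $i\in A$ lie within distance $2h^{(k)}$ of $X_{i_A}$. The weighted means $\sum_jw_{ij}^{(k)}\theta_j/N_i^{(k)}$ with $i\in A$ therefore lie in one interval of length $\omega_A$. If $4^\ell\le N_i^{(k)}<4^{\ell+1}$, then $x_i^{(k)}$ is within $2^{-\ell}\sqrt{Z_A}$ of this interval. For this $\ell$, the number of possible values of $p$ is at most
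\[
2+\big(\omega_A+2^{1-\ell}\sqrt{Z_A}\big)/r_\ell .
\]
We sum over the $\ell$ with $4^\ell\le m_A\le e^L$. The tile $A$ meets at most $2^d$ cubes of step $k+1$. So it gives rise to at most $CL(1+\omega_A\sqrt{m_A/\lambda}+\sqrt{Z_A})$ labels.

Each cell of step $k$ lies in one tile, whence $\sum_AZ_A\le Z_k$. There are at most $D_k$ tiles. The Cauchy-Schwarz inequality now yields
\[
Q_{k+1}\le D_{k+1}+CL\big(D_k+\sqrt{D_kZ_k}\big).
\]
Summing over $k<k^*\le L$ completes the proof.
\end{proof}

\subsection{Coding the iteration}

We introduce the vectors
\[
v_i^{(k)}(t):=\big(w_{ij}^{(k)}\big)_{j}\Big/\sqrt{N_i^{(k)}}\in\R^n .
\]
They satisfy $|v_i^{(k)}|\le1$ and $\langle v_i^{(k)},\xi\rangle^2=N_i^{(k)}(\tilde\xi_i^{(k)})^2$.

\begin{Lem}\label{lem:code}
One can assign a code to each $t\in\Xi$ so that the following holds. The code determines $Q$, and at most $\exp(L^CQ)$ codes belong to a given value of $Q$. If $t$ and $t'$ have the same code, then
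\[
|v_i^{(k)}(t)-v_i^{(k)}(t')|\le1/(n\tau)\qquad\text{for all }k\le k^*\text{ and }i\in E_k .
\]
\end{Lem}

\begin{proof}
\emph{Update functions.} For $k\ge1$ and $r\in\{0,1\}$, define on $\R^d\times[1,\infty)\times\Theta_\varkappa$
\[
F_r(X,N,x):=\sum_j\Kl\Big(\frac{|X-X_j|}{h^{(k)}}\Big)\,\Ka\Big(\frac{N\,\KL(x,x_j^{(k-1)})}{\lambda}\Big)\,(t_j-\theta_1)^r .
\]
With $u_i:=(X_i,N_i^{(k-1)},x_i^{(k-1)})$, we have
\begin{equation}\label{eq:update}
N_i^{(k)}=F_0(u_i),\qquad x_i^{(k)}=\Pi\big(\theta_1+F_1(u_i)/F_0(u_i)\big).
\end{equation}
To a label containing $\ell$ and $p$, we attach these two functions and the box
\[
(\text{closed cube})\times[4^\ell,4^{\ell+1}]\times\big([pr_\ell,(p+1)r_\ell]\cap\Theta_\varkappa\big).
\]
To any other label, we attach the closed cube as its box, and the same two functions without the factor $\Ka$. By Lemma~\ref{lem:prop}, Equation~\eqref{eq:update} holds for these functions with $u_i:=X_i$, also for $k=0$. In both cases, $u_i$ lies in the box of the label of $i$.

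\emph{Smoothness.} Parametrize a box affinely by a unit cube. We claim that, in these coordinates, each product of kernels in $F_r$ has partial derivatives of order $l$ bounded by $C^{l+1}(l!)^\sigma$. For the factor $\Kl$, this is Assumption~\ref{A2}. The factor $\Ka$ depends on the other two coordinates. It equals $\Ka\circ g$, where $g=N\KL(x,y)/\lambda$ and $y\in\Theta_\varkappa$ is fixed.

If $g\ge1$ on the box, this factor vanishes. Otherwise Equation~\eqref{eq:quad} shows that $|x-y|\le Cr_\ell$ on the box. The $x$-side of the box has length at most $\min\{r_\ell,R\}$. Consider the polydisc of radius $1/(2\varkappa)$ around any point of the unit square. By Assumption~\ref{A1} and the integral in Equation~\eqref{eq:KL}, $g$ extends holomorphically to it and satisfies $|g|\le C4^\ell r_\ell^2/\lambda\le C$.

Let $P_l$ be the Taylor polynomial of $\Ka$ of degree $l$ at the value that $g$ takes in the center of the polydisc. Then $|P_l\circ g|\le C^{l+1}(l!)^{\sigma-1}$ on the polydisc. At the center, $P_l\circ g$ and $\Ka\circ g$ have the same derivatives of order $l$. Cauchy's estimate proves the claim.

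\emph{Lipschitz bounds.} Both partial derivatives of $\KL(x,y)$ are bounded by $\varkappa|x-y|$. Wherever $\Ka'(N\KL(x,y)/\lambda)\ne0$, we have $N\KL(x,y)\le\lambda$ and $|x-y|\le\sqrt{2\varkappa\lambda/N}$. Hence $\Ka(N\KL(x,y)/\lambda)$ is Lipschitz in $(N,x,y)\in[1,n]\times\Theta_\varkappa^2$ with constant $C\sqrt n$.

On $\Xi$, all $|t_j-\theta_1|$ and $|x_j^{(k)}-\theta_1|$ are at most $e^{CL}$. Furthermore, $n\le e^L$, and $r_\ell\ge c/\sqrt n$ for all $\ell$ that occur. So a single number $\Lambda=e^{CL}\ge2$ bounds each of the following:
\begin{itemize}
\item the values $|t_j-\theta_1|$ and the total number of labels that can occur for $t\in\Xi$;
\item the above Lipschitz constant and those of $F_0,F_1$ in $(N,x)\in[1,n]\times\Theta_\varkappa$, with respect to the sum of the coordinate distances;
\item the prefactor with which Lemma~\ref{lem:entropy} applies to $F_0$ and $F_1$ on each box.
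\end{itemize}

\emph{The code.} We apply Lemma~\ref{lem:entropy} with $m=\lceil C_2L^2\rceil$, where $C_2$ is chosen below, and put $\varepsilon_0:=3\Lambda e^{-m}$. The code of $t$ lists the $Q$ labels that occur. For each of them, it also lists the classes of $F_0$ and $F_1$ on its box. For given $Q$, there are at most $(\Lambda e^{2m^C})^Q\le\exp(L^CQ)$ codes.

Let $t$ and $t'$ have the same code, and mark the quantities belonging to $t'$ by a prime. Put
\[
\delta_k:=\max_{i\in E_k}\big(|x_i^{(k)}-x_i'^{(k)}|+|N_i^{(k)}-N_i'^{(k)}|\big),
\]
with $\delta_{-1}:=0$, and $\delta_k:=0$ if $E_k$ is empty. For $i\in E_k$, the point $u_i$ lies in a box on which $|F_r-F_r'|\le\varepsilon_0$. If $i\notin S_k$, then $u_i=u_i'$. If $i\in S_k$, then $i\in E_{k-1}$, so $u_i$ and $u_i'$ are at distance at most $\delta_{k-1}$. In both cases,
\[
|F_r(u_i)-F_r'(u_i')|\le|F_r(u_i)-F_r'(u_i)|+|F_r'(u_i)-F_r'(u_i')|\le\varepsilon_0+\Lambda\delta_{k-1}.
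\]
We have $F_0(u_i)\ge1$ and $|F_1'(u_i')/F_0'(u_i')|\le\Lambda$. Equation~\eqref{eq:update} therefore gives $\delta_k\le(2+\Lambda)(\varepsilon_0+\Lambda\delta_{k-1})$, and by induction $\delta_k\le(4\Lambda^2)^{k+1}\varepsilon_0$.

For $i\notin S_k$, the weights of $t$ and $t'$ coincide. For $i\in S_k$, they depend only on quantities indexed by $U_i^{(k)}\subseteq E_{k-1}$, and they differ by at most $2\Lambda\delta_{k-1}$. Consequently,
\[
|v_i^{(k)}(t)-v_i^{(k)}(t')|\le\sqrt n\,(2\Lambda\delta_{k-1}+\delta_k),\qquad i\in E_k.
\]
Since $k\le L$, this is at most $e^{CL^2-m}$, where $C$ does not depend on $C_2$. It is at most $1/(n\tau)$ if $C_2$ is large enough.
\end{proof}

\begin{Lem}\label{lem:noise}
Outside an event of probability at most $e^{-z}$, we have $Z\le L^CQ$ whenever $(T_j)_j\in\Xi$.
\end{Lem}

\begin{proof}
Choose one representative $t'\in\Xi$ for each code. For each $q\geq1$, choose a $1/2$-net of the unit sphere in $\R^q$ with at most $5^q$ elements. For an integer $Q'\ge1$, let $\mathcal U_{Q'}$ be the set of all vectors
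\[
\sum_{g=1}^qa_g\,v_{i_g}^{(k)}(t').
\]
Here $t'$ represents a code with $Q'$ labels, $k\le k^*$, $q\le Q'$, the $i_g$ are arbitrary indices, and $a$ belongs to the net. These sets are deterministic and have at most $\exp(L^CQ')$ elements.

We apply Lemma~\ref{lem:trunc} with $u=\log\#\mathcal U_{Q'}+Q'+z$ to every vector of every $\mathcal U_{Q'}$. Outside an event of probability $\sum_{Q'\geq1}e^{-Q'-z}\le e^{-z}$, we obtain on $\Xi$, where the truncation is inactive,
\begin{equation}\label{eq:union}
\langle v',\xi\rangle\le L^C\sqrt{Q'}\,|v'|\qquad\text{for all }Q'\ge1\text{ and }v'\in\mathcal U_{Q'} .
\end{equation}

Now let $t=(T_j)_j\in\Xi$, and fix $k$ with $q:=Q_k\ge1$. Let $i_1,\dots,i_q$ be the points at which the maxima in $Z_k$ are attained, one for each cell. For some $a$ in the net, the vector $v:=\sum_ga_gv_{i_g}^{(k)}(t)$ satisfies $\sqrt{Z_k}\le2\langle v,\xi\rangle$.

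For fixed $j$, we have $w_{i_gj}^{(k)}>0$ for at most $CL$ values of $g$. Indeed, there are at most $\nu$ choices for the cube and at most $L+1$ for $\ell$. There are at most $C$ choices for $p$, because a positive weight forces $|x_{i_g}^{(k-1)}-x_j^{(k-1)}|\le Cr_\ell$. By the Cauchy-Schwarz inequality in each coordinate, $|v|^2\le CL$.

Let $v'\in\mathcal U_Q$ be formed like $v$, but from the representative of the code of $t$. Lemma~\ref{lem:code} gives $|v-v'|\le\sqrt q/(n\tau)\le1/(\sqrt n\,\tau)$. Since $|\xi|\le\sqrt n\,\tau$, Equation~\eqref{eq:union} yields
\[
\sqrt{Z_k}\le2+2\langle v',\xi\rangle\le2+2L^C\sqrt Q\,\big(1+\sqrt{CL}\big).\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:general}}\label{sec:end}

Lemmas~\ref{lem:cells} and~\ref{lem:noise} give the inequality
\[
Q\le L^C\big(D+\sqrt{DQ}\big).
\]
As $Q$ is finite, it follows that $Q\le L^CD$ and then $Z\le L^CD$, with larger constants. Equation~\eqref{eq:cells} for $k=k^*$ proves part~(2).

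For part~(3), let $f_j^{(k)}:=|x_j^{(k)}-\theta_j|\,\mathbf 1_{E_k}(j)$. Consider $i\in S_k$ and $j$ with $w_{ij}^{(k)}>0$. Then $i,j\in E_{k-1}$ and $s_{ij}^{(k)}<\lambda$, so that
\[
|\theta_j-\theta_i|\le f_j^{(k-1)}+f_i^{(k-1)}+\big(2\varkappa\lambda/N_i^{(k-1)}\big)^{1/2}.
\]
We average over $j$ and use Lemma~\ref{lem:operator} and Equation~\eqref{eq:cells}. The bias terms in Equation~\eqref{eq:split} with $i\in S_k$ then form a vector of norm at most
\[
\big(1+\sqrt{32\nu}\big)|f^{(k-1)}|+\sqrt{4\varkappa\lambda Q}.
\]
By Lemma~\ref{lem:prop}, those with $i\in E_k\setminus S_k$ have norm at most $\sqrt\Delta$. The stochastic parts have norm at most $\sqrt{2Z}$. With $f^{(-1)}:=0$, we obtain
\[
|f^{(k)}|\le\big(1+\sqrt{32\nu}\big)|f^{(k-1)}|+\sqrt\Delta+L^C\sqrt{\lambda D},\qquad k=0,\dots,k^*.
\]
Iterating this inequality proves part~(3). \qed

\subsection{Proofs of the remaining results}

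\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Equation~\eqref{eq:quad}, we have $\omega_i^{(k)}\le|J_{V_i}|\le\sqrt{2\varkappa}\,\varphi_0$. Let $m_V^{(k)}:=\max_{i\in V}\bn_i^{(k)}$, which is non-decreasing in $k$. For $k\ge1$, let $S_k$ be the union of the regions with
\[
\varphi_0^2\,m_V^{(k-1)}>\rho\lambda/(4\varkappa^2).
\]
Outside $S_k$, each summand in Equation~\eqref{eq:adm} is at most $\rho\lambda/2$. So the sequence is admissible, and $E_k=S_{k+1}$ for $k<k^*$. Under the condition of part~(2), $S_k$ is empty. That part follows from Theorem~\ref{thm:general}~(1) and Equation~\eqref{eq:quad}.

For part~(1), choose one point $i$ in each tile of step $k$ in the region $V$. Its neighborhood $U_i^{(k)}$ has at least $m_V^{(k)}/\beta$ elements. Each $j\in V$ lies in at most $\nu$ of these neighborhoods. Hence $V$ contains at most $\nu\beta\,\#V/m_V^{(k)}$ tiles. Each of them contributes at most $C(1+\varphi_0^2m_V^{(k)}/\lambda)$ to $D_k$. The contribution of $V$ is thus at most
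\[
C\beta\,\#V\,\big(1/m_V^{(k)}+\varphi_0^2/\lambda\big).
\]
If $k<k^*$, then $V$ contributes only if $V\subseteq S_{k+1}$, and in this case $1/m_V^{(k)}\le C\varphi_0^2/\lambda$. For $k=k^*$, we use $\#V/m_V^{(k^*)}\le\sum_{i\in V}1/\bn_i^{(k^*)}$. Altogether,
\[
D\le C\beta L\Big(n\varphi_0^2/\lambda+\sum_i1/\bn_i^{(k^*)}\Big).
\]
The weights vanish between regions, so the bias in Equation~\eqref{eq:split} is at most $\sqrt{2\varkappa}\,\varphi_0$. Therefore
\[
\KL^{1/2}\big(\tilde\theta_i^{(k^*)},\theta_i\big)\le\varkappa\varphi_0+\sqrt{\varkappa/2}\,|\tilde\xi_i^{(k^*)}|.
\]
Minkowski's inequality and Theorem~\ref{thm:general}~(2) complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In this proof, $C'$ may depend on $M_0$ and $c_1$, and we may assume that $n$ is large. We use the partition with one region and $z=4\log n$. Since $k^*\le1+\log n/(d\log a)$, we have $L\le C'\log n$. On the lattice, $\bn_i^{(k)}$ lies between two constant multiples of $n\min\{h^{(k)},1\}^d$.

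Put $h_*:=n^{-1/(2\alpha+d)}$. For $k\ge1$, let
\[
S_k:=\begin{cases}\{i:\dist(X_i,\Gamma)\le2h^{(k)}\}&\text{if }h^{(k)}\le h_*,\\ \{1,\dots,n\}&\text{otherwise.}\end{cases}
\]
Let $i\notin S_k$ and $j\in U_i^{(k)}$. Then $\dist(X_j,\Gamma)>h^{(k)}\ge2h^{(k-1)}$, so $j\notin S_{k-1}$. Moreover, $\omega_i^{(k)}\le M_0(4h^{(k)})^\alpha$. The first summand in Equation~\eqref{eq:adm} is at most $C'nh_*^{2\alpha+d}=C'$, and the second is at most $Cz$. The sequence is therefore admissible for large $c_1$ and $n$. Outside $S_k$, the non-adaptive bias is at most $M_0h_*^\alpha$, which gives $\Delta\le C'Ln^{1-\mu}$.

In step $k^*$, the number of tiles is bounded, and $D_{k^*}\le C'\sqrt n$. Now let $k<k^*$ and $h:=h^{(k)}\in[n^{-1/d},1)$. At most $C'a^dh^{-s}$ tiles have a point within distance $3ah$ of $\Gamma$. Each contributes at most $C'\sqrt{nh^d}$. Their total is at most
\[
C'a^d\sqrt n\,h^{d/2-s}\le C'a^d\max\{\sqrt n,\,n^{s/d}\}.
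\]
Further tiles exist only if $ah>h_*$. There are at most $Ch^{-d}$ of them, and on them $\omega_i^{(k)}\le C'h^\alpha$. Since $\sqrt n\,h_*^{\alpha-d/2}=h_*^{-d}$, their total is at most
\[
C'\big(h^{-d}+\sqrt n\,h^{\alpha-d/2}\big)\le C'a^d\big(h_*^{-d}+\sqrt n\big).
\]
Thus $D\le C'La^dn^{1-\mu}$. Theorem~\ref{thm:general}~(3) gives the asserted bound outside an event of probability at most $Cn^{-3}\log n$.

On that event, we use $|\tilde\theta_i^{(k^*)}-\theta_i|\le M_0+\max_j|\xi_j|$. By Lemma~\ref{lem:trunc} and the Cauchy-Schwarz inequality, it contributes at most $C'/n$ to the risk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
For large $C_0$, the assumptions imply $M\le\sqrt n$ and $m\ge n/3$. Every design point is within distance $4$ of all points of one block. For $k\ge1$, this block carries a total location weight of at least $cn$, where $c:=\Kl(4/5)/3$.

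For $u\in[-2,2]$, put
\[
g_\pm(u):=\sum_{X_j\in H_\pm}\Kl(|u-X_j|/5),\qquad g:=\frac{g_+-g_-}{g_++g_-}.
\]
The function $g$ is continuous, with $g(0)=0$ and $g(2)=1$. We place the middle points at $u_1=0,u_2,\dots,u_M$ with $g(u_l)=(l-1)/M$.

With probability at least $1-n(n+1)e^{-z}\ge1-2n^{-2}$, we have $|\sum_{j\in H}\xi_j|\le\sqrt{2z\,\#H}$ for every set $H$ of consecutive design points. We work on this event. The superlevel sets of $j\mapsto\bw_{ij}^{(k)}$ consist of consecutive points. Hence $|\sum_{j\in H}\bw_{ij}^{(k)}\xi_j|\le\sqrt{2zn}$ for all such $H$ and all $i$ and $k$.

Any two estimates differ by at most $2+2\sqrt{2z}$. For large $C_0$, a point with $N_i^{(k-1)}=1$ therefore has all penalties below $\rho\lambda$, and it uses the non-adaptive weights in step $k$. In step~$1$, this applies to all points, and the two blocks give each other no weight. So $N_i^{(1)}\ge cn$ for all $i$. The estimates are within
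\[
(M+\sqrt{2zn})/(cn)\le C_1\sqrt{z/n},\qquad C_1:=4/c,
\]
of $\pm\gamma$ on $H_\pm$ and of $\gamma g(u_l)$ at $u_l$. These target values are at least $\gamma/M\ge C_0\sqrt{\lambda/n}$ apart. For large $C_0$, the penalty between a middle point and any other point in step~$2$ is at least $cC_0^2\lambda/8>\lambda$. This proves part~(1).

Let $M=1$. We prove part~(2) by induction, together with the statement that the points of $H_\pm$ have $N_i^{(k)}\ge cn$ and $|x_i^{(k)}\mp\gamma|\le C_1\sqrt{z/n}$. We use the same constant $C_1$ for the origin in odd steps. The case $k=1$ has been shown. Assume the assertions for step $k$.

In step $k+1$, the penalties within a block are at most $2C_1^2z\le\rho\lambda$, and those between the blocks exceed $\lambda$. A block point thus averages its own block with the location weights, and the middle observation with some weight in $[0,1]$. Its sample size is at least $cn$, and its error is at most $(\sqrt{2zn}+1+\sqrt{2z})/(cn)\le C_1\sqrt{z/n}$.

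If $k$ is odd, the origin is isolated in step $k+1$, exactly as in step~$2$. If $k$ is even, it has sample size one and uses the non-adaptive weights. Its bias then vanishes by symmetry, and its error is at most $\sqrt{2zn}/(cn)\le C_1\sqrt{z/n}$. This completes the induction.
\end{proof}

\end{document}
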